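\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite,dsfont}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}

\newcommand{\e}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\one}{\mathds{1}}
\newcommand{\av}[1]{\langle #1\rangle}
\allowdisplaybreaks

\begin{document}

\title{Finite-State Estimators: When Is the Erlang Clock Optimal for Information Freshness?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Erlang estimator tracks a Markov source from Poisson samples by holding the last sample until a chain of exponential phases expires, and then reporting the most probable state. It was proposed because it is tractable. We ask whether its phases could be put to better use. We consider finite irreducible sources with a unique most probable state, and monitors that keep time only through a finite Markov chain. For time reversible sources, no clock with as many phases is better than a suitably tuned Erlang clock at choosing between the last sample and the most probable state. For two-state sources, and for star-shaped sources whose hub has probability at least $1/2$, we find the exact optimum over all $N$-state estimators. For any source whose maximum a posteriori (MAP) rule has only simple ties, reversible or not, the best $N$-state estimator falls short of the MAP freshness by $(C+o(1))/N$ for an explicit $C$. For such sources, the number of states needed to beat the martingale estimator at all grows linearly with the sampling rate.
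\end{abstract}

\section{Introduction}
A monitor that queries a Markov source $X(t)$ must maintain an estimate $\hat X(t)$ between queries. Its quality is commonly measured by the average binary freshness,
\begin{align}
\e[\Delta]=\limsup_{t_0\to\infty}\frac1{t_0}\int_0^{t_0}\p\big(X(t)=\hat X(t)\big)\,dt .
\end{align}
The martingale estimator repeats the last sample and needs no sense of time. The MAP estimator is optimal, but it needs the exact age of that sample. Liyanaarachchi, Ulukus and Akar \cite{structured} introduced an intermediate rule, the Erlang estimator, which measures the age with $\Gamma$ phases in series.

In \cite{structured}, the phases are a device for analyzing a deterministic timer. They can also be read as the memory of a monitor that has no external clock, and this raises a design question: what is the freshest estimator with a given number of states? The states could have unequal rates, form loops, or be shared between different samples. The estimate could also leave the last sample and later return to it. The classical fact that the Erlang law is the least variable phase-type law \cite{aldous} does not cover these designs, since their output is not governed by a single absorption time.

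In this work, we study this question for a continuous time Markov chain (CTMC) with a unique most probable state, sampled at Poisson times of rate $\mu$. Our contributions are as follows. For time reversible sources, the Erlang estimator is exactly optimal among estimators that use one clock, with no more phases, to choose between the last sample and the most probable state (Theorem~\ref{thm:clock}). For a subclass of these sources, we solve the problem exactly over all $N$-state estimators (Theorem~\ref{thm:exact}). For sources with simple MAP ties, we find the sharp constant in the $1/N$ loss relative to the MAP estimator, and show that a tree of Erlang chains attains it (Theorem~\ref{thm:tree}). For the same sources, the least number of states that beats the martingale estimator is asymptotic to $\mu\tau_{\min}$ as $\mu\to\infty$, where $\tau_{\min}$ is the earliest age at which the MAP rule abandons a sample (Theorem~\ref{thm:threshold}).

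\section{Related Work}
The work in \cite{akar} analyzes query-based sampling of CTMCs under the martingale estimator. The closest to our work is \cite{structured}, which derives the freshness of the exponential, Erlang and $\tau$-MAP estimators and observes numerically that more phases help. It was extended in \cite{multistage,beyond} to estimators with several deterministic switching times; see also the survey \cite{survey}. In discrete time, \cite{luo} studies age-dependent MAP estimation, and \cite{zanni} reduces its storage by switching early to the stationary estimate. To our knowledge, no upper bound on the freshness of all estimators with a given number of states appears in this literature, other than the MAP value.

Inference with a bounded number of states goes back to Hellman and Cover \cite{hellman}, who solved binary hypothesis testing. Leighton and Rivest \cite{leighton} found the order $1/N$ for estimating a Bernoulli parameter, and \cite{monte} studies bounded memory in a hidden Markov model. In these works, memory accumulates noisy evidence. Here one sample is perfect evidence, and memory is spent on recording it and measuring its age.

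Aldous and Shepp \cite{aldous} proved by a martingale argument that a phase-type time $T$ of order $n$ has $\mathrm{Var}(T)\geq(\e T)^2/n$. O'Cinneide \cite{ocinneide} strengthened this to the convex order. Our Lemma~\ref{lem:clock} extends the variance bound to sets that the chain may leave and re-enter. Its last step is the computation behind the prophet inequality for bounded martingales \cite{hill}, with the number of values in place of the number of time steps. The converse in Theorem~\ref{thm:tree} localizes the quadratic variation idea of \cite{aldous}. Related sensitivity bounds for biochemical networks are given in \cite{owen}.

\section{Preliminaries}
Throughout, $X(t)$ is a stationary irreducible CTMC on $\{1,\dots,S\}$, $S\geq2$, with generator $Q=\{q_{ij}\}$, transition matrix $P(t)=e^{Qt}$ and stationary law $\bm\pi$. As in \cite{structured}, we assume that $\pi_i$ has a unique maximizer $i^*$. We write
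\begin{align}
\av{f}=\int_0^\infty\mu e^{-\mu t}f(t)\,dt .
\end{align}
If $X(t)$ is time reversible, the eigenvalues $-d_k\leq0$ of $Q$ are real, and each $P_{ii}(t)$ is a nonnegative combination of the functions $e^{-d_kt}$. In particular,
\begin{align}
m(t):=\sum_i\pi_iP_{ii}(t)=\sum_ka_ke^{-d_kt}\label{eq:m}
\end{align}
with $a_k\geq0$ and $\sum_ka_k=1$.

The following lemma limits how well any finite CTMC can keep time.

\begin{lemma}\label{lem:clock}
Let $Y(t)$ be a finite CTMC with any initial law, and let $B$ be a set of at most $n$ of its states, where $n\geq1$. Put $p(t)=\p(Y(t)\notin B)$ and $H(s)=\int_0^\infty se^{-st}p(t)\,dt$. Then, for $s>0$,
\begin{align}
-sH'(s)\leq nH(s)\big(1-H(s)^{1/n}\big).\label{eq:key}
\end{align}
Consequently, for each $s_0>0$ there is $x\in[0,\infty]$ such that $H(s)\leq(1+sx)^{-n}$ for $s\leq s_0$ and $H(s)\geq(1+sx)^{-n}$ for $s\geq s_0$.
\end{lemma}

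The proof of Lemma~\ref{lem:clock} is in Appendix~\ref{app:lem}. Equality holds when $B$ consists of $n$ phases of mean $x$ in series, followed by an absorbing state, since then $H(s)=(1+sx)^{-n}$. When the complement of $B$ is absorbing, expanding \eqref{eq:key} at $s=0$ gives the bound of \cite{aldous}, and this special case can also be recovered from \cite{aldous} by exponential tilting. We need the general case, in which the complement is arbitrarily large and may lead back to $B$.

\section{Finite-State Estimators}
The monitor samples $X(t)$ at the points of an independent Poisson process of rate $\mu>0$, and receives each sample without delay or error. The martingale and MAP estimators have freshness $\e[\Delta_M]=\av{m}$ and $\e[\Delta_{\rm MAP}]=\sum_i\pi_i\av{\max_jP_{ij}}$.

\subsection{Clocked Estimators}
A clocked estimator runs a finite CTMC $Y(t)$, the clock, which restarts from a fixed law at every sample. It reports the last sample while the clock is in a set $B$ of \emph{hold phases}, and it reports $i^*$ otherwise. With $p(t)$ as in Lemma~\ref{lem:clock}, conditioning on the age of the last sample gives
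\begin{align}
\e[\Delta]=\e[\Delta_M]+\av{(\pi_{i^*}-m)p}.\label{eq:clocked}
\end{align}
The Erlang estimator of \cite{structured} has $\Gamma-1$ hold phases of rate $\lambda\Gamma$ in series, followed by one absorbing phase. We denote its freshness by $\e[\Delta_{\Gamma,\lambda}]$. We allow $\lambda=0$, which is the martingale estimator, and $\lambda=\infty$, which always reports $i^*$.

\subsection{$N$-State Estimators}
An $N$-state estimator has at most $N$ internal states in total, and reports $\alpha(y)\in\{1,\dots,S\}$ in state $y$. Between samples, its state $Y(t)$ evolves as a time-homogeneous CTMC, independently of the source. At a sample, it moves to a state drawn from a law that depends on its current state and on the sample. All of these choices may depend on $Q$ and $\mu$. Let $F_N$ be the supremum of $\e[\Delta]$ over such estimators. The martingale estimator uses $S$ states.

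Let $\p_y$ and $\e_y$ refer to $Y(t)$ started at $y$ and run without sampling, and put
\begin{align}
V_i(y)=\av{\e_y[P_{i,\alpha(Y(t))}(t)]}.
\end{align}
If a sample equals $i$ and leaves the estimator in state $y$, then the expected fresh time until the next sample is $V_i(y)/\mu$. Samples arrive at rate $\mu$ and have law $\bm\pi$. Hence,
\begin{align}
\e[\Delta]\leq\sum_i\pi_i\max_yV_i(y),\label{eq:reset}
\end{align}
with equality if every sample $i$ resets the estimator to a maximizer $y_i$. It therefore suffices to consider such \emph{reset estimators}.

\subsection{Erlang Tree Estimators}\label{sec:tree}
\begin{definition}
The source has \emph{simple ties} if, for all $i$ and $t\geq0$, at most two states $j$ maximize $P_{ij}(t)$, and whenever two do, their derivatives $P'_{ij}(t)$ differ.
\end{definition}

For such a source, let $f_i(t)$ be the right-continuous MAP estimate at age $t$ after sample $i$. Each tie is isolated and is a switch of $f_i$, and $f_i(t)=i^*$ for large $t$. Thus, $f_i$ has finitely many switches $\tau_{i,1}<\dots<\tau_{i,K_i}=T_i$, where we set $T_i=0$ if there are none. If $f_i$ switches from $j^-$ to $j^+$ at $\tau=\tau_{i,k}$, define
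\begin{align}
\kappa_{i,k}=\tfrac12\pi_i\mu e^{-\mu\tau}\big(P'_{ij^+}(\tau)-P'_{ij^-}(\tau)\big)>0.
\end{align}

We call $f_i^t=f_i(t+\cdot)$ the \emph{schedule} remaining at age $t$. Different samples can share states once their schedules agree. To describe this, let $0=v_0<\dots<v_L$ be the distinct values among all $T_i$ and $T_i-\tau_{i,k}$. For $1\leq l\leq L$, group the samples $i$ with $T_i\geq v_l$ according to their schedule at age $T_i-v_l$. Each group is an \emph{edge} $e$ of level $l$ and length $\ell_e=v_l-v_{l-1}$. For $i\in e$, put
\begin{align}
I_{i,e}=[T_i-v_l,\,T_i-v_{l-1}).
\end{align}
On this interval, $f_i$ has a constant value $\alpha_e$ that does not depend on $i\in e$. For fixed $i$, these intervals partition $[0,T_i)$. The members of an edge of level $l>1$ lie in one edge of level $l-1$, its parent. Edges of level $1$ lead to a root.

We write $e\prec(i,k)$ if $i\in e$ and $I_{i,e}\subset[0,\tau_{i,k})$. The weight of an edge collects the switches that still lie ahead of it,
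\begin{align}
\omega_e=\sum_{(i,k):\,e\prec(i,k)}\kappa_{i,k}>0 .
\end{align}
The Erlang tree estimator replaces each edge by $n_e$ states in series, with rate $n_e/\ell_e$ and output $\alpha_e$, leading into the parent edge or the root. The root is absorbing and reports $i^*$. Sample $i$ resets the estimator to the first state of the edge with $0\in I_{i,e}$, or to the root if $T_i=0$.

\section{Main Results}
We begin with the setting of \cite{structured}, where one clock serves all samples.

\begin{theorem}\label{thm:clock}
Let $X(t)$ be time reversible and $\Gamma\geq2$. Consider clocked estimators with at most $\Gamma-1$ hold phases and any number of other phases.
\begin{enumerate}
\item Each of them satisfies $\e[\Delta]\leq\e[\Delta_{\Gamma,\lambda}]$ for some $\lambda\in[0,\infty]$ that does not depend on the source.
\item Let $\varphi(w)=\sum_ka_k(1+d_kw)^{-\Gamma}$. If $\varphi(1/\mu)\geq\pi_{i^*}$, none of them beats the martingale estimator. Otherwise, $\varphi(w)=\pi_{i^*}$ has a unique root $w^*\in(0,1/\mu)$. The Erlang estimator with $\lambda\Gamma=1/w^*-\mu$ is then optimal among them, and it strictly beats the martingale estimator.
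\end{enumerate}
\end{theorem}

The proof of Theorem~\ref{thm:clock} is in Appendix~\ref{app:clock}. By \eqref{eq:m}, $\varphi(1/\mu)$ is the probability that two samples taken $\Gamma$ queries apart agree. A $\Gamma$-phase clock is useful exactly when this probability is below $\pi_{i^*}$.

\begin{remark}
Reversibility cannot be dropped. The directed three-cycle with unit rates has $m(t)-\frac13=\frac23e^{-3t/2}\cos(\sqrt3t/2)$. Lower one rate slightly, so that $i^*$ is unique. Then $r=\pi_{i^*}-m$ is still positive at some time and negative at a later time. By \eqref{eq:clocked}, every Erlang estimator gains at most $\max_{\tau\in[0,\infty]}\av{r\one\{t>\tau\}}<\av{r_+}$. Clocks that concatenate long Erlang chains, one for each interval on which $r$ has constant sign, approach $\av{r_+}$.
\end{remark}

Next, we optimize over all $N$-state estimators. Put $r_i=P_{ii^*}-P_{ii}$.

\begin{definition}\label{def:single}
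A time reversible source is \emph{single-switch} if the following hold.
\begin{enumerate}
\item $P_{ii^*}(t)\geq P_{ij}(t)$ for all $i$, all $j\neq i$ and all $t\geq0$.
\item For each $i\neq i^*$, we can write $r_i(t)=\sum_kc_{ik}e^{-d_kt}$ and choose $d^{(i)}\geq0$ so that $c_{ik}\geq0$ when $d_k<d^{(i)}$, and $c_{ik}\leq0$ when $d_k>d^{(i)}$.
\end{enumerate}
\end{definition}

For such a source, let $g_i(0)=\av{r_i}$ and, for $n\geq1$,
\begin{align}
g_i(n)=\max_{x\in[0,\infty]}\sum_k\frac{c_{ik}\,\mu}{\mu+d_k}\big(1+(\mu+d_k)x\big)^{-n}.\label{eq:g}
\end{align}

\begin{theorem}\label{thm:exact}
For a single-switch source, the largest freshness of an $N$-state estimator that has a state reporting $i^*$ is
\begin{align}
\e[\Delta_M]+\max\Big\{\sum_{i\neq i^*}\pi_ig_i(n_i):\sum_{i\neq i^*}n_i\leq N-1\Big\},\label{eq:exact}
\end{align}
where the $n_i$ are nonnegative integers. It is attained with one Erlang chain of $n_i$ phases for each sample $i\neq i^*$. If $\pi_{i^*}\geq\frac12$, then \eqref{eq:exact} equals $F_N$. Moreover, every source with $\pi_{i^*}\geq\frac12$ whose transitions all enter or leave $i^*$ is single-switch.
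\end{theorem}

The last class consists of star-shaped sources, such as a machine with one operating state and several failure modes. It includes all asymmetric two-state sources, for which the optimum has a closed form.

\begin{corollary}\label{cor:two}
Let $S=2$ and $q_{12}>q_{21}$. Put $d=q_{12}+q_{21}$, $\delta=\pi_2-\pi_1$ and $\tau^*=\frac1d\ln(1+\frac1\delta)$. For $N\geq2$,
\begin{align}
F_N=\e[\Delta_M]+\frac{\pi_1\delta d}{\mu+d}\Big[1-\frac\mu d\big(e^{d\tau^*/N}-1\big)\Big]_+^N.\label{eq:two}
\end{align}
\end{corollary}

Theorem~\ref{thm:exact} and Corollary~\ref{cor:two} are proved in Appendix~\ref{app:exact}. We now turn to sources that need not be reversible, and whose MAP rule may switch many times.

\begin{theorem}\label{thm:tree}
If the source has simple ties, then for every $\mu>0$,
\begin{align}
\lim_{N\to\infty}N\big(\e[\Delta_{\rm MAP}]-F_N\big)=C:=\Big(\sum_e\ell_e\sqrt{\omega_e}\Big)^2.
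\end{align}
Erlang tree estimators with $n_e$ asymptotically proportional to $\ell_e\sqrt{\omega_e}$ attain this limit.
\end{theorem}

The proof of Theorem~\ref{thm:tree} is in Appendix~\ref{app:tree}. Thus, loops bring no first-order gain, and the phases on an edge should run at a rate proportional to $\sqrt{\omega_e}$.

\begin{remark}
Sharing states lowers the constant. Suppose that $S=3$, that the MAP estimates follow $1\to2\to3$, $2\to3$ and $3$, and that $u=T_1-\tau_{1,1}\leq T_2$. Then
\begin{align*}
\sqrt C={}&\tau_{1,1}\sqrt{\kappa_{1,1}+\kappa_{1,2}}+(T_2-u)\sqrt{\kappa_{2,1}}\\
&+u\sqrt{\kappa_{1,2}+\kappa_{2,1}}.
\end{align*}
With separate chains for the two samples, the last term would be $u(\sqrt{\kappa_{1,2}}+\sqrt{\kappa_{2,1}})$.
\end{remark}

Finally, let $N(\mu)$ be the least $N$ for which $F_N>\e[\Delta_M]$, and let $\tau_{\min}$ be the smallest of the switching times $\tau_{i,k}$.

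\begin{theorem}\label{thm:threshold}
If the source has simple ties, then $N(\mu)/\mu\to\tau_{\min}$ as $\mu\to\infty$.
\end{theorem}

The proof of Theorem~\ref{thm:threshold} is in Appendix~\ref{app:threshold}. In particular, for each fixed $N\geq S$, the martingale estimator is exactly optimal among $N$-state estimators once $\mu$ is large enough, although the MAP estimator is strictly better at every $\mu$.

\section{Numerical Results}
We evaluate Corollary~\ref{cor:two} for the two-state example of \cite{structured}, where $q_{12}=5$, $q_{21}=0.1$ and $\tau^*\approx0.140$. The MAP estimator gains $\pi_1\delta d\,e^{-\mu\tau^*}/(\mu+d)$ over the martingale estimator. Table~\ref{tab} shows the fraction of this gain that $N$ states can achieve. At $\mu=1$, two states already capture almost all of it. At higher rates, the available gain is small and a fixed memory captures less of it. The fraction is exactly zero from the rate in the last row onward.

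\begin{table}[h]
\centering
\caption{Largest achievable fraction of the MAP gain.}\label{tab}
\begin{tabular}{c|cccc}
 & $N=2$ & $N=5$ & $N=10$ & $N=50$\\\hline
$\mu=1$ & 0.965 & 0.987 & 0.994 & 0.999\\
$\mu=10$ & 0.103 & 0.677 & 0.846 & 0.970\\
$\mu=30$ & 0 & 0.001 & 0.220 & 0.803\\\hline
critical $\mu$ & 11.9 & 33.3 & 69.0 & 355
\end{tabular}
\end{table}

\section{Conclusion}
We treated the phases of the Erlang estimator as a memory budget. Erlang chains use this budget exactly optimally as a common clock for time reversible sources, and as sample-dependent clocks for single-switch sources with $\pi_{i^*}\geq\frac12$. For sources with simple ties, a tree of Erlang chains is optimal to first order in $1/N$. We have not determined $F_N$ exactly for general sources, or its asymptotics when ties are not simple. Letting the same states also decide when to query is a natural next problem.

\appendices
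\section{Proof of Lemma \ref{lem:clock}}\label{app:lem}
Fix $s$ and write $H=H(s)$. If $H\in\{0,1\}$, then $p$ is constant and the lemma holds with $x=\infty$ or $x=0$. So assume $0<H<1$.

Let $\zeta$ be an independent exponential time of rate $s$, and put $h(y)=\p_y(Y(\zeta)\notin B)$. If $G$ is the generator of $Y$, then $h=s(sI-G)^{-1}\one_{B^c}$. Differentiating gives $-s\,\partial_sh=s(sI-G)^{-1}h-h$, and therefore
\begin{align}
-sH'(s)=\e[h(Y(\zeta))]-H.\label{eq:der}
\end{align}
The process that equals $h(Y(t))$ for $t<\zeta$ and $\one\{Y(\zeta)\notin B\}$ for $t\geq\zeta$ is a martingale of mean $H$. Let $Z=h(Y(\zeta))$ if $Y(\zeta)\in B$, and $Z=1$ otherwise. Almost surely $Y$ does not jump at $\zeta$, so $Z$ is a value taken by this martingale. Doob's inequality gives $\p(Z\geq z)\leq H/z$.

From a state outside $B$, either $\zeta$ occurs before $B$ is reached, or the chain enters $B$ first. Its value of $h$ is thus an average of $1$ and of values of $h$ on $B$. Hence $\min_Bh\leq H$, and $Z$ takes at most $n-1$ values in $(H,1)$. List them as $H=z_0\leq z_1\leq\dots\leq z_n=1$, repeating $1$ if there are fewer. Since $h(Y(\zeta))\leq Z$, \eqref{eq:der} gives
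\begin{align}
-sH'(s)&\leq\int_H^1\p(Z>z)\,dz\leq H\sum_{k=1}^n\Big(1-\frac{z_{k-1}}{z_k}\Big).
\end{align}
The ratios $z_{k-1}/z_k$ have product $H$, so their sum is at least $nH^{1/n}$. This proves \eqref{eq:key}.

Now put $x(s)=(H(s)^{-1/n}-1)/s$, so that $H(s)=(1+sx(s))^{-n}$. Inequality \eqref{eq:key} is equivalent to $x'(s)\leq0$. The last claim follows with $x=x(s_0)$.

\section{Proof of Theorem \ref{thm:clock}}\label{app:clock}
By \eqref{eq:m} and \eqref{eq:clocked},
\begin{align}
\e[\Delta]-\e[\Delta_M]=\pi_{i^*}H(\mu)-\sum_k\frac{a_k\mu}{\mu+d_k}H(\mu+d_k).\label{eq:gain}
\end{align}
Apply Lemma~\ref{lem:clock} with $n=\Gamma-1$ and $s_0=\mu$. Replacing $H(s)$ by $(1+sx)^{-n}$ preserves $H(\mu)$ and does not increase any $H(\mu+d_k)$. As $a_k\geq0$, it does not decrease \eqref{eq:gain}. The result is the gain of the Erlang estimator with $\lambda\Gamma=1/x$, and $x$ does not depend on the source. This proves the first part.

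Put $w=x/(1+\mu x)$, which increases from $0$ to $1/\mu$. Since $1+(\mu+d_k)x=(1+\mu x)(1+d_kw)$, the derivative of the Erlang gain with respect to $x$ is
\begin{align}
n\mu(1+\mu x)^{-\Gamma}\big(\varphi(w)-\pi_{i^*}\big).
\end{align}
The function $\varphi$ is strictly decreasing because $m$ is not constant, and $\varphi(0)=1>\pi_{i^*}$. If $\varphi(1/\mu)\geq\pi_{i^*}$, the gain increases to its value $0$ at $x=\infty$. Otherwise, it increases until $w=w^*$ and then strictly decreases to $0$. Finally, $\lambda\Gamma=1/x=1/w-\mu$.

\section{Proofs of Theorem \ref{thm:exact} and Corollary \ref{cor:two}}\label{app:exact}
Let $n_i$ be the number of states reporting $i$. If some state reports $i^*$, then $\sum_{i\neq i^*}n_i\leq N-1$. The first condition of Definition~\ref{def:single} gives $V_{i^*}(y)\leq\av{P_{i^*i^*}}$ and, for $i\neq i^*$,
\begin{align}
V_i(y)\leq\av{P_{ii}}+\av{r_ip},\quad p(t)=\p_y(\alpha(Y(t))\neq i).
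\end{align}
If $n_i=0$, then $\av{r_ip}=g_i(0)$. Otherwise, apply Lemma~\ref{lem:clock} with $B=\alpha^{-1}(i)$ and $s_0=\mu+d^{(i)}$. By the signs of the $c_{ik}$, no term of
\begin{align}
\av{r_ip}=\sum_k\frac{c_{ik}\,\mu}{\mu+d_k}H(\mu+d_k)
\end{align}
decreases when $H(s)$ is replaced by $(1+sx)^{-n_i}$. Hence $\av{r_ip}\leq g_i(n_i)$, and \eqref{eq:reset} shows that \eqref{eq:exact} is an upper bound.

To attain it, use one absorbing state reporting $i^*$. Let sample $i\neq i^*$ reach this state through $n_i$ phases that report $i$, each with the mean $x$ that attains \eqref{eq:g}. If $n_i=0$ or $x=0$, or if the sample is $i^*$, reset directly to the absorbing state. If $x=\infty$, the phases have rate zero.

An estimator that never reports $i^*$ has freshness at most $1-\pi_{i^*}$. When $\pi_{i^*}\geq\frac12$, the constant estimate $i^*$ is at least as good, so \eqref{eq:exact} equals $F_N$.

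Now suppose that all transitions enter or leave $i^*$ and that $\pi_{i^*}\geq\frac12$. The transition graph is a tree, so the source is time reversible. Hence $P_{i^*i^*}(t)\geq\pi_{i^*}\geq\frac12$, which gives the first condition for $i=i^*$. For $i\neq i^*$ and $j\neq i$, with $q=q_{ii^*}$,
\begin{align}
P_{ij}(t)=\int_0^tqe^{-qu}P_{i^*j}(t-u)\,du,
\end{align}
so the first condition holds for $i$ as well. Write $P_{ii}(t)=\sum_kb_ke^{-d_kt}$ with $b_k\geq0$. The backward equation gives $P_{i^*i}=P_{ii}+P'_{ii}/q$, and reversibility gives $\pi_iP_{ii^*}=\pi_{i^*}P_{i^*i}$. Thus, we may take
\begin{align}
c_{ik}=b_k\Big[\frac{\pi_{i^*}}{\pi_i}\Big(1-\frac{d_k}q\Big)-1\Big],
\end{align}
and the second condition holds with $d^{(i)}=q(1-\pi_i/\pi_{i^*})$.

For Corollary~\ref{cor:two}, we have $r_1(t)=\delta-(1+\delta)e^{-dt}$. Since Lemma~\ref{lem:clock} only requires $|B|\leq n$, the function $g_1(n)$ is nondecreasing, and we take $n=N-1$. With $w=x/(1+\mu x)$, the function maximized in \eqref{eq:g} is
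\begin{align}
(1-\mu w)^n\Big[\delta-\frac{(1+\delta)\mu}{\mu+d}(1+dw)^{-n}\Big].\label{eq:twoobj}
\end{align}
Its derivative has the sign of $(1+\delta)(1+dw)^{-N}-\delta$, which vanishes at $w=(e^{d\tau^*/N}-1)/d$. If this value is at least $1/\mu$, the maximum is $0$. Otherwise, substituting it in \eqref{eq:twoobj} gives $\frac{\delta d}{\mu+d}(1-\mu w)^N$.

\section{Proof of Theorem \ref{thm:tree}}\label{app:tree}
Let $R_i(t,j)=P_{i,f_i(t)}(t)-P_{ij}(t)\in[0,1]$ be the regret of reporting $j$. The loss $\e[\Delta_{\rm MAP}]-\e[\Delta]$ of a reset estimator is
\begin{align}
\Lambda=\sum_i\pi_i\av{\e_{y_i}[R_i(t,\alpha(Y(t)))]}.\label{eq:loss}
\end{align}

\subsection{Achievability}
Choose $n_e$ with $\sum_en_e=N-1$ and $n_e/N\to\ell_e\sqrt{\omega_e/C}$. After sample $i$, the Erlang tree estimator reports the same sequence of values as $f_i$, but switches at random times $\sigma_{i,k}$. These are sums of independent exponential variables. They have mean $\tau_{i,k}$, variance $\sum_{e\prec(i,k)}\ell_e^2/n_e$, and fourth central moment $O(N^{-2})$. Given these times, the $i$th term of \eqref{eq:loss} is
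\begin{align}
\sum_k\kappa_{i,k}(\sigma_{i,k}-\tau_{i,k})^2+O\Big(\sum_k|\sigma_{i,k}-\tau_{i,k}|^3\Big).
\end{align}
This follows from Taylor's theorem when all deviations are small, and from the boundedness of the loss otherwise. Taking expectations,
\begin{align}
\Lambda=\sum_e\frac{\omega_e\ell_e^2}{n_e}+O(N^{-3/2})=\frac{C+o(1)}N.
\end{align}

\subsection{Converse}
For each $N$, take a reset estimator with freshness at least $F_N-N^{-2}$. By the first part, $\Lambda=O(1/N)$. We assign disjoint sets of its states to the edges, and then show that too few states on an edge blur every later switch.

Fix small $\gamma,\varepsilon>0$ with $4\gamma<\min_e\ell_e$. The switches of each $f_i$ are then more than $4\gamma$ apart, and more than $4\gamma$ from $0$. Constants in $O(\cdot)$ depend only on the source and $\mu$. The letter $A$ denotes constants that may also depend on $\gamma$, but not on $N$ or $\varepsilon$. Since ties occur only at switches and $i^*$ is unique, for every $u>0$ there is $c_u>0$ such that
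\begin{align}
R_i(t,j)\geq c_u\ \text{ if } j\neq f_i(t)\text{ and }\min_k|t-\tau_{i,k}|\geq u.\label{eq:gap}
\end{align}

\emph{Step 1: Assigning states to edges.} For schedules $f,f'$ and a state $y$, put
\begin{align*}
\rho(f,f')&=\av{\one\{f\neq f'\}},\\
D(y,f)&=\av{\p_y(\alpha(Y(t))\neq f(t))}.
\end{align*}
Then $\rho$ is a metric, $D(y,\cdot)$ is $\rho$-continuous, and $\rho(f,f')\leq D(y,f)+D(y,f')$. The map $t\mapsto f_i^t$ is $\rho$-continuous and is constant for $t\geq T_i$. It is injective on $[0,T_i]$, because $f_i^t$ settles at $i^*$ exactly at time $T_i-t$.

Let $I^\gamma_{i,e}$ be the closed interval obtained by shortening $I_{i,e}$ by $\gamma$ at both ends. The compact set $\mathcal K_e=\{f_i^t:t\in I^\gamma_{i,e}\}$ does not depend on $i\in e$. These sets are pairwise disjoint. Indeed, a schedule in $\mathcal K_e$ determines the level of $e$ through its settling time, and it determines the schedule at the start of $I_{i,e}$ because $f_i$ is constant on $I_{i,e}$.

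By compactness, there is $\eta>0$, independent of $N$ and $\varepsilon$, such that distinct sets $\mathcal K_e$ are more than $2\eta$ apart and, for $t,t'\in[0,T_i]$,
\begin{align}
\rho(f_i^t,f_i^{t'})\leq2\eta\ \Longrightarrow\ |t-t'|\leq\gamma.\label{eq:inj}
\end{align}
The sets $\mathcal Y_e=\{y:\min_{f\in\mathcal K_e}D(y,f)\leq\eta\}$ are therefore disjoint. From now on, $n_e=|\mathcal Y_e|$, so that $\sum_en_e\leq N$.

Fix $i$ with $K_i\geq1$, and run $Y$ from $y_i$ without sampling, with natural filtration $\mathcal F_t$. Call $t$ \emph{good} if $D(Y(t),f_i^t)\leq\eta$, and \emph{bad} otherwise. The process
\begin{align}
U(t)=\e\Big[\int_t^\infty\mu e^{-\mu v}R_i(v,\alpha(Y(v)))\,dv\,\Big|\,\mathcal F_t\Big]
\end{align}
is a nonnegative supermartingale with $U(0)=O(1/N)$. Take $u=\eta/(4\mu K_i)$. Times within $u$ of a switch contribute at most $\eta/2$ to $D(Y(t),f_i^t)$. By \eqref{eq:gap} and the Markov property, the other times contribute at most $e^{\mu t}U(t)/c_u$. Thus, $U(t)\geq\frac12\eta c_ue^{-\mu t}$ whenever $t$ is bad. The maximal inequality gives
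\begin{align}
\p(\text{some time in }[0,t]\text{ is bad})\leq Ae^{\mu t}/N.\label{eq:bad}
\end{align}

\emph{Step 2: Measuring one switch.} Fix $k$, and put $\tau=\tau_{i,k}$, $j^+=f_i(\tau)$ and $s=2\mu$. For each state $y$, choose $t(y)\in[0,T_i]$ minimizing $D(y,f_i^t)$. We mark the states that lie after the switch by
\begin{align}
b(y)=\begin{cases}0,&t(y)<\tau-\gamma,\\1,&t(y)>\tau+\gamma,\\\one\{\alpha(y)=j^+\},&\text{otherwise.}\end{cases}\label{eq:b}
\end{align}
Put $\xi(t)=b(Y(t))-\one\{t\geq\tau\}$.

Suppose that $t$ is good. By \eqref{eq:inj}, $t(Y(t))$ is within $\gamma$ of $\min(t,T_i)$. In the first two cases of \eqref{eq:b}, this forces $\xi(t)=0$. In the third case, either $|t-\tau|\leq2\gamma$, or $\tau=T_i$ and $t>T_i+2\gamma$. At such times, $f_i(t)=j^+$ if and only if $t\geq\tau$. Hence, at a good time, $\xi(t)\neq0$ implies that $\alpha(Y(t))\neq f_i(t)$ and that $t$ lies in one of these two ranges.

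Let $W=\int_0^\infty se^{-st}b(Y(t))\,dt$, and write
\begin{align}
W-e^{-s\tau}=\int_0^\infty se^{-st}\xi(t)\,dt=W_1+W_2,
\end{align}
where $W_1$ is the integral over the good times in the window $|t-\tau|\leq2\gamma$. By \eqref{eq:bad} and \eqref{eq:gap},
\begin{align}
\e|W_2|\leq\int_0^\infty se^{-st}\,\p(t\text{ is bad})\,dt+\frac{2U(0)}{c_\gamma}\leq\frac AN.\label{eq:W2}
\end{align}

Let $u_-$ and $u_+$ be the total durations for which $\alpha(Y(t))\neq f_i(t)$ in the left and right halves of the window. Then
\begin{align*}
\Xi:=\int_{\tau-2\gamma}^{\tau+2\gamma}|t-\tau|\,\one\{\alpha(Y(t))\neq f_i(t)\}\,dt\geq\frac{u_-^2+u_+^2}2.
\end{align*}
As $\xi\geq0$ before $\tau$ and $\xi\leq0$ after $\tau$, we have $|W_1|\leq se^{-s(\tau-2\gamma)}\max(u_-,u_+)$. Because the tie at $\tau$ is simple, every $j\neq f_i(t)$ satisfies
\begin{align*}
\pi_i\mu e^{-\mu t}R_i(t,j)\geq(1-O(\gamma))\,2\kappa_{i,k}|t-\tau|
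\end{align*}
in the window. The contribution $\Lambda_{i,k}$ of this window to the $i$th term of \eqref{eq:loss} therefore obeys
\begin{align}
\Lambda_{i,k}&\geq(1-O(\gamma))\,2\kappa_{i,k}\,\e[\Xi]\nonumber\\
&\geq(1-O(\gamma))\,\kappa_{i,k}\,s^{-2}e^{2s\tau}\,\e[W_1^2].\label{eq:local}
\end{align}
In particular, $\e[\Xi]\to0$ and $\e|W-e^{-s\tau}|\to0$ as $N\to\infty$.

\emph{Step 3: Counting jumps.} Put $\theta(y)=\e_y[W]$ and
\begin{align}
M(t)&=\e[W\mid\mathcal F_t]-e^{-s\tau}\nonumber\\
&=\int_0^tse^{-sv}b(Y(v))\,dv+e^{-st}\theta(Y(t))-e^{-s\tau}.\label{eq:M}
\end{align}
Let $J(t)=M(t)-M(t-)$. Let $\Omega$ be the event that every $t\leq\tau$ is good and satisfies
\begin{align}
|M(t)|\leq\varepsilon,\qquad|e^{-st}\theta(Y(t))-e^{-s\tau}|\leq\varepsilon.
\end{align}
By Doob's inequality, $\sup_t|M(t)|\to0$ in probability. When all $t\leq\tau$ are good, the integral in \eqref{eq:M} is at most $su_-\leq s\sqrt{2\Xi}$ for $t\leq\tau$. Together with \eqref{eq:bad}, these facts give $\p(\Omega)\to1$.

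Work on $\Omega$, and let $e\prec(i,k)$. During $I^\gamma_{i,e}$, the chain stays in $\mathcal Y_e$, so $n_e\geq1$. Moreover, $\ln\theta(Y(t))=s(t-\tau)+O(\varepsilon)$ rises by at least $s\ell_e-O(\gamma+\varepsilon)$ across this interval. Consider the jumps at which $\theta(Y(t))$ sets a new record within the interval. They enter distinct states of $\mathcal Y_e$, so there are at most $n_e$ of them. Their increments of $\ln\theta$ sum to at least the total rise. At each of them, $J(t)$ is at least $e^{-s\tau}-\varepsilon$ times that increment. By the Cauchy--Schwarz inequality, on $\Omega$,
\begin{align}
\sum_{t\leq\tau}J(t)^2\geq(1-O(\gamma+\varepsilon))\,s^2e^{-2s\tau}\sum_{e\prec(i,k)}\frac{\ell_e^2}{n_e}.\label{eq:jumps}
\end{align}

\emph{Step 4: Removing rare large errors.} The term $W_2$ could contribute order $1/N$ to the variance of $W$, so we replace the square by Huber's function. Let $\psi(z)=z^2$ for $|z|\leq\varepsilon$, and $\psi(z)=2\varepsilon|z|-\varepsilon^2$ otherwise. It is convex, continuously differentiable and $2\varepsilon$-Lipschitz, and $0\leq\psi(z)\leq z^2$. The martingale $M$ has integrable variation on $[0,\tau]$, so
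\begin{align*}
&\psi(M(\tau))=\psi(M(0))+\int_0^\tau\psi'(M(t-))\,dM(t)\\
&\quad+\sum_{t\leq\tau}\big[\psi(M(t))-\psi(M(t-))-\psi'(M(t-))J(t)\big].
\end{align*}
The integral has mean zero. Each summand is nonnegative, and equals $J(t)^2$ on $\Omega$. By Jensen's inequality and \eqref{eq:W2},
\begin{align}
\e\Big[\one_\Omega\sum_{t\leq\tau}J(t)^2\Big]\leq\e[\psi(W_1+W_2)]\leq\e[W_1^2]+\frac{\varepsilon A}N.\label{eq:huber}
\end{align}

Combine \eqref{eq:local}, \eqref{eq:jumps} and \eqref{eq:huber}, and sum over $(i,k)$. For each $i$, the windows are disjoint, so
\begin{align}
\Lambda\geq(1-O(\gamma+\varepsilon)-o(1))\sum_e\frac{\omega_e\ell_e^2}{n_e}-\frac{\varepsilon A}N.
\end{align}
Since $\sum_en_e\leq N$, the Cauchy--Schwarz inequality bounds the sum below by $C/N$. Letting $N\to\infty$, then $\varepsilon\to0$, and then $\gamma\to0$ gives $\liminf N\Lambda\geq C$.

\section{Proof of Theorem \ref{thm:threshold}}\label{app:threshold}
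Fix $0<t_1<t_2<\tau_{\min}$ and put $\beta=t_1/t_2$. There are no ties before $\tau_{\min}$, so there is $c>0$ with $P_{ii}(t)-P_{ij}(t)\geq c$ for all $t\leq t_2$ and $j\neq i$. Consider any estimator with $N\leq\mu t_1$ states. For a sample $i$ and a state $y$, put $p(t)=\p_y(\alpha(Y(t))\neq i)$. Then
\begin{align}
V_i(y)-\av{P_{ii}}\leq-c\av{p}+(1+c)\av{p\,\one\{t>t_2\}}.\label{eq:early}
\end{align}
Lemma~\ref{lem:clock} gives $-sH'(s)\leq NH(s)$, and hence $H(\beta\mu)\leq\beta^{-N}\av{p}$. Therefore,
\begin{align}
\av{p\,\one\{t>t_2\}}&\leq\beta^{-1}e^{-(1-\beta)\mu t_2}H(\beta\mu)\nonumber\\
&\leq\beta^{-1}e^{-\mu t_2(1-\beta+\beta\ln\beta)}\av{p}.
\end{align}
Since $1-\beta+\beta\ln\beta>0$, the right side of \eqref{eq:early} is nonpositive for all large $\mu$, uniformly over estimators. By \eqref{eq:reset}, $N(\mu)>\mu t_1$ for these $\mu$.

Conversely, there are $i\neq j$ and times $t_3>\tau_{\min}$, arbitrarily close to $\tau_{\min}$, at which $r=P_{ij}-P_{ii}$ is positive. In the martingale estimator, replace the state that holds $i$ by $n=\lceil\mu t_3\rceil$ phases of rate $\nu$, which report $i$ and lead to the state that holds $j$. The gain is $\pi_i\av{rp_\nu}$, where $p_\nu$ is the Erlang distribution function with shape $n$ and rate $\nu$. As $\nu\to0$, the function $\nu^{-n}p_\nu(t)$ tends to $t^n/n!$ and is bounded by it. Hence,
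\begin{align}
\lim_{\nu\to0}(\mu/\nu)^n\av{rp_\nu}=\e[r(Z_\mu)],
\end{align}
where $Z_\mu$ is Erlang with shape $n+1$ and rate $\mu$. As $\mu\to\infty$, $Z_\mu\to t_3$ in probability. The right side is thus positive for large $\mu$, and a small $\nu$ gives a positive gain. It follows that $N(\mu)\leq S-1+\lceil\mu t_3\rceil$. Letting $t_1$ and $t_3$ tend to $\tau_{\min}$ completes the proof.

\end{document}
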